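\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\piref}{\pi_{\mathrm{ref}}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\pihat}{\widehat{\pi}}
\newcommand{\pibon}{\widehat{\pi}_{\mathrm{BoN}}}
\newcommand{\rstar}{r^\star}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\Ahat}{\widehat{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epw}{\varepsilon_{\mathrm{pw}}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{A Short Proof of the Win-Rate Optimality of Best-of-$N$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
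\maketitle

\begin{abstract}
Best-of-$N$ (BoN) draws $N$ responses from a reference model and keeps the one that a learned reward model scores highest. Sriraman and Block proved that tuned BoN has optimal win-rate regret, up to logarithmic factors. Their upper bound passes through a total-variation projection of the comparator and the theory of approximate rejection sampling. We prove it in half a page from the definitions. Once the opponent response and a tie-breaking coin are fixed, winning means landing in a fixed set, and the theorem follows from a union bound and convexity of the exponential. The accompanying lower bound follows from the pigeonhole principle. The same reduction handles arbitrary opponent distributions and the regularized variant of BoN, whose guarantee we correct in the presence of ties.
\end{abstract}

\section{Introduction}\label{sec:intro}

A common way to spend extra computation on a language model is to generate several answers and let a reward model choose among them \cite{stiennon}. More candidates make it likelier that a good answer is present. They also make it likelier that the reward model meets an answer it misjudges \cite{gao}. A regret bound for this \emph{Best-of-$N$} (BoN) procedure has to account for both effects.

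Huang et al.\ \cite{huang} did so for expected reward and found BoN to be suboptimal in general. Sriraman and Block \cite{sb} reached the opposite conclusion for \emph{win-rate}, the probability of beating an independent response from the reference model. Their main theorem \cite[Theorem 1, made precise in Theorems 3 and 4]{sb} is the subject of this paper.

\begin{theorem}[Sriraman and Block; informal version of Theorems \ref{thm:upper} and \ref{thm:lower}]
Measure the reward model by its pairwise error and the reference model by the $\cE_M$-divergence. Then BoN with a suitable $N$ attains the best possible worst-case win-rate regret, up to logarithmic factors.
\end{theorem}

The only earlier proof we know is the original one. Its upper bound splits the regret into five differences, using two auxiliary policies: a total-variation projection of the comparator, and a rejection sampler for that projection. Bounding the differences takes five lemmas \cite[Lemmas 4--8]{sb}, two of them imported from \cite{bp,huang}, together with a bound on the density of BoN.

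Our proof instead \emph{fixes the opponent}. The responses that beat a given opponent form a set $A$, and those that the reward model believes to beat it form a set $\Ahat$. BoN wins whenever its candidates hit $A$ and miss $A\sd\Ahat$. A union bound estimates the probability of this event, and the average mass of $A\sd\Ahat$ is exactly the pairwise error. No auxiliary policy appears, and none of the five lemmas is used. For the lower bound we keep the hard rewards of \cite{sb}, and replace the density argument and case analysis by a pigeonhole step.

Section \ref{sec:prelim} sets up the problem and Section \ref{sec:bon} states the main theorem. Section \ref{sec:reg} records what the method gives for regularized BoN. Complete proofs are in Section \ref{sec:proofs}; the main theorem needs only Sections \ref{sec:pf-upper} and \ref{sec:pf-lower}. Section \ref{sec:q} treats general opponents, and Section \ref{sec:discussion} discusses earlier work.

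\section{Preliminaries and Problem Setup}\label{sec:prelim}

We work in the setting of \cite{sb}. All sets, functions and selection rules are measurable, logarithms are natural, and $\lesssim$ hides a universal constant.

\subsection{Win-rate and regret}

Fix a prompt and let $\cY$ be the space of responses. A \emph{policy} is a probability measure on $\cY$. An instance consists of a reference policy $\piref$, a comparator $\pistar\ll\piref$, a true reward $\rstar$ and a learned reward $\rhat$, both rewards mapping $\cY$ to $[0,\Rmax]$ with $\Rmax>0$. In the \emph{sample-and-evaluate} framework, an algorithm draws independent candidates $y_1,\dots,y_N\sim\piref$, evaluates $\rhat$ on them, and returns one of them. It has no access to $\rstar$ or $\pistar$. We write $\pihat$ for the law of its output.

The outcome of a comparison under a reward $r$ is
\[
\phi_r(y,y')=\indic\{r(y)>r(y')\}+\tfrac12\,\indic\{r(y)=r(y')\}.
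\]
Win-rate and regret are
\[
R(\pi)=\ee_{y\sim\pi,\;y'\sim\piref}\big[\phi_{\rstar}(y,y')\big],
\qquad
\Reg(\pihat)=R(\pistar)-R(\pihat),
\]
where $y$ and $y'$ are independent. We call $y'$ the \emph{opponent}.

\subsection{How are the two models assessed?}

The quality of $\rhat$ is measured by its pairwise error, and that of $\piref$ by the $\cE_M$-divergence:
\[
\epw=\ee_{y,y'\sim\piref}\big|\phi_{\rhat}(y,y')-\phi_{\rstar}(y,y')\big|,
\qquad
\cE_M=\cE_M(\pistar\|\piref)=\ee_{\piref}\big[(w-M)_+\big],
\]
where $w=d\pistar/d\piref$ and $M\ge0$. We need only one standard property of $\cE_M$. Integrating $w\le M+(w-M)_+$ over a set $A$, and recalling that $\pistar(A)\le1$, gives
\begin{equation}\label{eq:cover}
\pistar(A)\le\min\{1,\,M\piref(A)\}+\cE_M .
\end{equation}

\section{Optimality of Best-of-$N$}\label{sec:bon}

Let $\pibon$ be the law of a candidate that maximizes $\rhat$ among $y_1,\dots,y_N$. Ties may be broken by any rule, deterministic or random.

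\begin{theorem}\label{thm:upper}
For every instance, every integer $N\ge1$ and every $M>0$,
\begin{equation}\label{eq:upper}
\Reg(\pibon)\le N\epw+\cE_M+e^{-N/M}.
\end{equation}
In particular, if $0<\epw<1$, the choice $M=N/\log(1/\epw)$ gives
\begin{equation}\label{eq:upper2}
\Reg(\pibon)\le (N+1)\,\epw+\cE_{N/\log(1/\epw)}.
\end{equation}
\end{theorem}

The first term of \eqref{eq:upper} pays for drawing a misjudged candidate, and the other two pay for failing to draw a good one. The bound stated in \cite[Theorem 3]{sb} is
\begin{equation}\label{eq:sb}
\Reg(\pibon)\lesssim N\epw\log(1/\epw)+\cE_{N/\log(1/\epw)}.
\end{equation}
It follows from \eqref{eq:upper2} with constant $3$ when $\epw\le1/2$, and with constant $2/\log(1/c)$ when $\epw\le c$ for any $c\in[1/2,1)$. At $\epw=0$ it is trivial, because $\cE_0=1$. Keeping $\epw$ away from $1$ is implicit in \eqref{eq:sb}, which otherwise fails for every constant (Appendix \ref{app:range}); \eqref{eq:upper} needs no such condition. An estimate of the same order as \eqref{eq:upper} occurs inside the proof in \cite{sb}, so our contribution is the argument and not the rate.

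The second half of the main theorem \cite[Theorem 4]{sb} applies to all algorithms.

\begin{theorem}\label{thm:lower}
Let $\piref$ be non-atomic, $0<\eps\le1/2$ and $2\le K\le1/\eps$. For every algorithm there are rewards $\rhat,\rstar$ with $\epw\le\eps$, and a comparator with $d\pistar/d\piref\le K$, such that
\[
\Reg(\pihat)\ \ge\ \frac{K\eps}{6}\ \ge\ \frac16\,\inf_{M\ge1}\{M\eps+\cE_M\}.
\]
\end{theorem}

The constant $1/6$ is the one obtained in \cite{sb}. To compare the two theorems, suppose $\epw\le\eps$, fix $M\ge1$, and take $N=\lceil M\log(1/\eps)\rceil$ in \eqref{eq:upper}. Then
\[
\Reg(\pibon)\le M\eps\log(1/\eps)+2\eps+\cE_M\lesssim\log(1/\eps)\,(M\eps+\cE_M).
\]
Optimizing over $M$ shows that tuned BoN meets the lower bound up to a factor $O(\log(1/\eps))$. This is the main theorem.

The next statement is not needed for that conclusion. It shows that a logarithmic loss is a property of BoN and is not caused by our use of a union bound.

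\begin{proposition}\label{prop:sharp}
For $M\ge2$ and $0\le\eps\le1$ there is an instance with $\cE_M=0$ and $\epw\le\eps$ on which, for every $N\ge1$:
\begin{enumerate}
\item[(a)] every algorithm with $N$ candidates has regret at least $\frac12(1-1/M)^N$;
\item[(b)] if $0<M\eps\le1/2$, then $\Reg(\pibon)\ge\frac1{32}M\eps\log\frac1{M\eps}$.
\end{enumerate}
\end{proposition}

Part (a) is the sample-size lower bound of \cite[Proposition 1]{sb}. The proof, in Appendix \ref{app:sharp}, adds one overrated response to their example.

\section{Performance without Reward-Hacking}\label{sec:reg}

The term $N\epw$ grows with the number of candidates. To remove this growth, \cite{sb} propose \emph{$\cE_M$-regularized BoN}: keep the $k=\lceil N/M\rceil$ candidates with the largest $\rhat$, breaking ties at random, and return a uniformly chosen one. Let $\pihat_M$ be the law of the output.

\begin{theorem}\label{thm:topk}
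For every instance, every integer $N\ge1$ and every $M\ge1$,
\[
\Reg(\pihat_M)\le M\epw+\cE_M+\tfrac32\sqrt{M/N}.
\]
If the law of $\rhat$ under $\piref$ has no atoms, the last term may be replaced by $1/(N+1)$.
\end{theorem}

In \cite[Theorem 5]{sb} a remainder $O(1/N)$ is stated with no hypothesis on ties. Some hypothesis is needed: Proposition \ref{prop:sharp}(a) with $\eps=0$ and $N=M$ gives regret at least $1/8$, although $M\epw+\cE_M=0$. The step that requires it is the order-statistic formula in \cite[Appendix D.2]{sb}, as one sees by taking $\rhat$ constant. Their conclusion that regularization attains the optimal rate for all large $N$ is unaffected.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:upper}}\label{sec:pf-upper}

\paragraph{Fixing the opponent.}
Independently of the algorithm, draw $y'\sim\piref$ and let a fair coin decide whether the symbol $\succ$ means $>$ or $\ge$. Put
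\[
A=\{y:\rstar(y)\succ\rstar(y')\},\qquad \Ahat=\{y:\rhat(y)\succ\rhat(y')\}.
\]
Under either reward, a loss satisfies neither meaning of $\succ$, a tie satisfies only $\ge$, and a win satisfies both. So for fixed $y,y'$, the coin puts $y$ in $A$ with probability $\phi_{\rstar}(y,y')$, and in $A\sd\Ahat$ with probability $|\phi_{\rhat}(y,y')-\phi_{\rstar}(y,y')|$. Averaging over the opponent and the coin, we get for every policy $\pi$
\begin{equation}\label{eq:avg}
R(\pi)=\ee[\pi(A)],\qquad \epw=\ee\big[\piref(A\sd\Ahat)\big].
\end{equation}

\paragraph{The union bound.}
Fix the opponent and the coin, and let $p=\piref(A)$. Suppose that some candidate lies in $A$ and that none lies in $A\sd\Ahat$. That candidate then lies in $\Ahat$. So does the BoN output, whose $\rhat$-value is at least as large. Being a candidate, the output avoids $A\sd\Ahat$, so it lies in $A$. All candidates miss $A$ with probability $(1-p)^N\le e^{-Np}$, and therefore
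\begin{equation}\label{eq:union}
\pibon(A)\ge1-e^{-Np}-N\piref(A\sd\Ahat).
\end{equation}

\paragraph{Conclusion.}
Let $x=\min\{1,Mp\}$. Since $p\ge x/M$ and $0\le x\le1$, convexity gives
\[
e^{-Np}\le e^{-xN/M}\le(1-x)+xe^{-N/M}\le 1-x+e^{-N/M}.
\]
Thus $\pibon(A)\ge x-e^{-N/M}-N\piref(A\sd\Ahat)$ by \eqref{eq:union}, while $\pistar(A)\le x+\cE_M$ by \eqref{eq:cover}. Subtracting,
\[
\pistar(A)-\pibon(A)\le N\piref(A\sd\Ahat)+\cE_M+e^{-N/M}.
\]
Taking expectations and using \eqref{eq:avg} proves \eqref{eq:upper}.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:pf-lower}

Recall that under a non-atomic probability measure, every set has subsets of every smaller mass. Let $n=\lceil1/\eps\rceil$, so that $K\le n\le3/(2\eps)$. Take $\rhat\equiv0$, which determines $\pihat$. Partition $\cY$ into $n$ sets of $\piref$-mass $1/n$. One of them, say $A$, has $\pihat(A)\le1/n$. Choose $B\supseteq A$ with $\piref(B)=1/K$, and set
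\[
\rstar=\Rmax\indic_A,\qquad \pistar=\piref(\,\cdot\mid B).
\]
Then $\phi_{\rhat}\equiv\frac12$ and
\begin{equation}\label{eq:binary}
\phi_{\rstar}(y,y')=\tfrac12+\tfrac12\big(\indic_A(y)-\indic_A(y')\big).
\end{equation}
Hence $\epw\le\piref(A)\le\eps$. Since $\pistar(A)=K/n$,
\[
\Reg(\pihat)=\frac{\pistar(A)-\pihat(A)}2\ge\frac{K-1}{2n}\ge\frac K{4n}\ge\frac{K\eps}6 .
\]
Finally $d\pistar/d\piref=K\indic_B$, so $\cE_K=0$ and the infimum in the theorem is at most $K\eps$.\qed

\subsection{Proof of Theorem \ref{thm:topk}}\label{sec:pf-topk}

Fix $A$ and $\Ahat$ as in Section \ref{sec:pf-upper}. This time let $x=\min\{1,M\piref(\Ahat)\}$, and let $S$ be the number of candidates in $\Ahat$. Exactly $\min\{k,S\}$ of the $k$ retained candidates lie in $\Ahat$. Each candidate is returned with conditional probability at most $1/k$, so $\pihat_M\le(N/k)\piref\le M\piref$ as measures. Together with \eqref{eq:cover}, this gives
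\begin{align*}
\pihat_M(A)&\ge\ee\big[\min\{1,S/k\}\bigm|\Ahat\big]-M\piref(\Ahat\setminus A),\\
\pistar(A)&\le x+M\piref(A\setminus\Ahat)+\cE_M .
\end{align*}
By \eqref{eq:avg},
\[
\Reg(\pihat_M)\le M\epw+\cE_M+\Delta,\qquad\text{where }\Delta=\ee\big[x-\min\{1,S/k\}\big].
\]

\paragraph{General rewards.}
Condition on $\Ahat$. Then $S$ stochastically dominates $S'\sim\mathrm{Bin}(N,x/M)$, which has mean $m=xN/M\le k$ and variance at most $k$. Hence
\[
\ee\min\{k,S\}\ge\ee\min\{m,S'\}=m-\tfrac12\ee|S'-m|\ge m-\tfrac12\sqrt k .
\]
Also $m\ge x(k-1)\ge xk-1$. Dividing by $k$ and averaging gives $\Delta\le\frac1k+\frac1{2\sqrt k}\le\frac32\sqrt{M/N}$.

\paragraph{No atoms.}
In this case $\piref(\Ahat)$ is uniform on $[0,1]$, so $\ee x=1-\frac1{2M}$. The $\rhat$-values of $y',y_1,\dots,y_N$ are exchangeable and almost surely distinct, so $S$ is uniform on $\{0,\dots,N\}$. Thus $\ee\min\{1,S/k\}=1-\frac{k+1}{2(N+1)}$, the value computed in \cite{sb}. Since $k\le N/M+1$,
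\[
\Delta=\frac{k+1}{2(N+1)}-\frac1{2M}\le\frac1{N+1}.
\]
This proves both claims.\qed

\section{Win-rate Against an Arbitrary Opponent}\label{sec:q}

Benchmarks often draw the opponent from a policy $q$ other than $\piref$. Define $\Reg_q$ as before but with $y'\sim q$, and let
\[
\eps_q=\ee_{y\sim\piref,\;y'\sim q}\big|\phi_{\rhat}(y,y')-\phi_{\rstar}(y,y')\big|.
\]

\begin{theorem}\label{thm:q}
For every instance, every policy $q$ and every integer $N\ge1$,
\begin{align*}
\Reg_q(\pibon)&\le N\eps_q+\cE_M+e^{-N/M} &&(M>0),\\
\Reg_q(\pihat_M)&\le M\eps_q+\cE_M+\tfrac32\sqrt{M/N} &&(M\ge1).
\end{align*}
\end{theorem}

\begin{proof}
The estimates in Section \ref{sec:pf-upper}, and those for general rewards in Section \ref{sec:pf-topk}, hold for each fixed opponent and coin. Average them with $y'\sim q$. The second identity in \eqref{eq:avg} then produces $\eps_q$.
\end{proof}

If $dq/d\piref\le L$, then $\eps_q\le L\epw$. With the choice of $M$ from \eqref{eq:upper2} in the first bound, we recover \cite[Theorems 6 and 7]{sb}.

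\section{Discussion and Related Work}\label{sec:discussion}

The identities \eqref{eq:avg} express a win-rate problem as an average of problems with binary rewards. A single run of BoN serves all of them, because every set $\Ahat$ is an upper level set of $\rhat$. The bound for each binary problem is affine in its error, so it survives averaging. This explains why the good behavior of BoN for binary rewards extends to win-rate. Several ingredients have precedents, which we now describe.

\paragraph{Regret of Best-of-$N$.}
The problem, the main theorem and the pair of rewards in Section \ref{sec:pf-lower} are due to Sriraman and Block \cite{sb}. Their upper bound builds on Huang et al.\ \cite{huang} and on the analysis of rejection sampling by Block and Polyanskiy \cite{bp}. Inequality \eqref{eq:cover} is the easy half of the usual variational formula for $\cE_M$.

\paragraph{Binary rewards.}
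The hitting probability $1-(1-p)^N$ is the familiar pass@$N$ \cite{brown}. Coverage guarantees for BoN with an exact binary verifier appear in Chen et al.\ \cite{chen} and Rohatgi et al.\ \cite[Proposition B.1]{rohatgi}. For imperfect verifiers, Dorner et al.\ \cite{dorner} express the accuracy of BoN through the ROC curve. Iyengar \cite{iyengar} bounds the loss from false positives by $N$ times their rate, which is close in spirit to \eqref{eq:union}. We claim no novelty for such binary estimates. What we add is the observation that, through \eqref{eq:avg}, they yield the whole win-rate upper bound.

\paragraph{Win-rate and quantiles.}
Gui et al.\ \cite{gui} and Beirami et al.\ \cite{beirami} study the win-rate of BoN under the reward that it optimizes. Both \cite{beirami} and \cite{sb} integrate out the opponent first, which turns win-rate into an expected quantile. We integrate in the other order. Viewing the opponent as a random threshold is classical, and underlies the interpretation of the area under an ROC curve as a comparison probability \cite{bamber}. Sampling from a top quantile, and controlling the resulting error by a bounded density ratio, goes back at least to Taylor's quantilizers \cite{taylor}.

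\appendix

\section{Supporting Examples}

Neither example is used in the proofs of Theorems \ref{thm:upper} and \ref{thm:lower}.

\subsection{Pairwise error close to one}\label{app:range}

Let $\piref$ be uniform on an even number $n\ge4$ of responses with distinct true rewards. Let $\pistar$ be uniform on the better half, and take $\rhat=\Rmax-\rstar$ and $N=1$. Then $\pibon=\piref$, so the regret is $\frac34-\frac12=\frac14$. On the other hand $\epw=1-1/n$, so $1/\log(1/\epw)\ge n-1\ge2$. The divergence term in \eqref{eq:sb} therefore vanishes, and the other term is at most $1/n$. Hence no constant makes \eqref{eq:sb} valid uniformly as $\epw\to1$.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:sharp}

Let $\cY=\{a,b,c\}$ with $\piref(a)=1/M$, $\piref(b)=\eps/2$, and the remaining mass on $c$. Take $\rstar=\Rmax\indic_{\{a\}}$, let $\pistar$ be the point mass at $a$, and choose $\rhat(b)>\rhat(a)>\rhat(c)$. Then $\cE_M=0$. The two rewards disagree only on comparisons involving $b$, so $\epw\le\eps$. By \eqref{eq:binary}, the regret of any algorithm is half the probability that it does not return $a$. Part (a) follows, since $a$ is never drawn with probability $(1-1/M)^N$.

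For (b), put $\eta=M\eps$. If $N\le\frac M4\log(1/\eta)$, then
\[
(1-1/M)^N\ge e^{-2N/M}\ge\sqrt\eta\ge\eta\log(1/\eta),
\]
and (a) suffices. Otherwise $N\eps/2\ge t$, where $t=\frac18\eta\log(1/\eta)\le1$. BoN returns $b$ whenever $b$ is drawn, which has probability at least $1-e^{-t}\ge t/2$. Its regret is then at least $t/4=\frac1{32}\eta\log(1/\eta)$.\qed

\end{document}
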